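# A Short Convergence Proof for Rectangular Matrix Completion Using Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zheng and Lafferty that projected gradient descent on a Burer–Monteiro factorization completes an incoherent rectangular matrix at a linear rate. Beyond elementary facts, it uses only the matrix Bernstein inequality. The proof also strengthens the theorem. For a $\mu$-incoherent $n_1\times n_2$ matrix of rank $r$ and condition number $\kappa$, with $n=\max(n_1,n_2)$, the same algorithm needs only $O(\mu r^2\kappa^2 n\log n)$ observations and $O(\kappa\log(1/\varepsilon))$ iterations, at any aspect ratio.

## 1 Introduction

Gradient descent on low rank factors, in the spirit of Burer and Monteiro [2], is now a standard way to estimate large matrices. Matrix completion is a basic test of the method: a matrix $X^\star\in\mathbb R^{n_1\times n_2}$ of rank $r$ must be recovered from its entries on a random set $\Omega$ of $m$ positions. Zheng and Lafferty [26] proved that a spectral initialization followed by projected gradient steps converges linearly once $m\gtrsim\mu r^2\kappa^2\max(\mu,\log n)\,n$.

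Their proof establishes a curvature bound and a bound on the norm of the gradient, each by a term-by-term expansion. It imports a spectral estimate for the initialization, the Candès–Recht theorem on the tangent space, and a random graph inequality that rests on the work of Feige and Ofek. It also needs a bound on the degrees of the sampling graph.

In this paper we prove the theorem with much less. Two observations account for the saving.

1. **Counting edges replaces the random graph theorem.** The algorithm keeps the rows of its iterates bounded, so the sampling graph is only tested against vectors in a cube. The inequality we need is affine in each coordinate, and it is enough to check it at the vertices. There it follows from a union bound.
2. **The norm of the gradient need not be estimated.** The optimality condition of the projection involves only the inner product of the gradient with the *next* error. That error has bounded rows too, so the estimate that gives curvature also controls the step. The smoothness calculation and the degree bound both disappear.

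The first observation also removes the $\mu^2$ term from the sample size. The second removes the factor $\mu^2r^2\kappa$ from the step size.

Section 2 describes the algorithm. Section 3 states the result and the lemmas behind it, and Section 4 discusses earlier work. Section 5 concludes. Complete proofs are in the appendices.

## 2 Lifting, Factorization, and Projected Gradient Descent

We write $Z_U$ for the first $n_1$ rows of $Z\in\mathbb R^{(n_1+n_2)\times r}$ and $Z_V$ for the remaining rows. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ stand for the operator norm, the Frobenius norm and the largest Euclidean norm of a row. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Throughout, $n=\max(n_1,n_2)\ge2$ and $p=m/(n_1n_2)$, and logarithms are natural.

Let $X^\star=U^\star\Sigma^\star V^{\star\top}$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $\kappa=\sigma_1/\sigma_r$.

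**Definition 1.** We call $X^\star$ *$\mu$-incoherent* if $\|U^\star\|_{2,\infty}^2\le\mu r/n_1$ and $\|V^\star\|_{2,\infty}^2\le\mu r/n_2$. This forces $\mu\ge1$.

Set
$$
Z^\star=\begin{bmatrix}U^\star\\ V^\star\end{bmatrix}(\Sigma^\star)^{1/2},\qquad
D=\begin{bmatrix}I_{n_1}&0\\0&-I_{n_2}\end{bmatrix},\qquad
\rho=\frac{\mu r\sigma_1}{n_1\wedge n_2}.
$$
Then $X^\star$ is the upper right block of the lifted matrix $Z^\star Z^{\star\top}$, and
$$
Z_U^{\star\top}Z_U^\star=Z_V^{\star\top}Z_V^\star=\Sigma^\star,\qquad Z^{\star\top}DZ^\star=0,\qquad \|Z^\star\|_{2,\infty}^2\le\rho. \tag{1}
$$

With the regularization parameter $\lambda=1/2$ of [26], the objective is
$$
f(Z)=\frac1{2p}\big\|\mathcal P_\Omega(Z_UZ_V^\top-X^\star)\big\|_F^2+\frac18\big\|Z^\top DZ\big\|_F^2 .
$$
Each observation is counted once, so that $\nabla f$ is exactly the direction used in Algorithm 1 of [26]:
$$
\nabla f(Z)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}Z+\frac12DZZ^\top DZ,\qquad M=p^{-1}\mathcal P_\Omega(Z_UZ_V^\top-X^\star).
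$$

> **Algorithm 1** (Zheng and Lafferty), with step size $t$.
>
> 1. Compute a rank-$r$ truncated SVD $X^0=U^0\Sigma^0V^{0\top}$ of $p^{-1}\mathcal P_\Omega(X^\star)$, and set $Z^0=[U^0;V^0](\Sigma^0)^{1/2}$.
> 2. Let $\mathcal C=\big\{Z:\|Z\|_{2,\infty}\le\sqrt{2\mu r/(n_1\wedge n_2)}\,\|Z^0\|\big\}$ and $Z^1=\mathcal P_{\mathcal C}(Z^0)$.
> 3. For $k\ge1$, set $Z^{k+1}=\mathcal P_{\mathcal C}\big(Z^k-t\nabla f(Z^k)\big)$.

Here $\mathcal P_{\mathcal C}$ is the Euclidean projection onto the closed convex set $\mathcal C$. It shortens the rows that are too long.

## 3 Main Result: Linear Convergence

The statement to be proved is the following.

**Theorem 1** ([26, Theorem 1]). *There are universal constants $c_0,c_1,c_2,c_3>0$ with the following property. Let $X^\star$ be $\mu$-incoherent, with rank $r$ and condition number $\kappa$. Let $\Omega$ be a uniformly random set of $m\ge c_0\mu r^2\kappa^2\max(\mu,\log n)\,n$ positions. Then, with probability at least $1-c_1n^{-c_2}$, Algorithm 1 with $t=\eta/\sigma_1$ and $0<\eta\le c_3/(\mu^2r^2\kappa)$ converges geometrically to $Z^\star$.*

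As in [26], convergence is understood up to an orthogonal transformation of the factor.

**Definition 2.** Let $d(Z,Z^\star)=\min_Q\|Z-Z^\star Q\|_F$, where $Q$ ranges over the orthogonal $r\times r$ matrices.

We prove a stronger statement with explicit constants, which we have not optimized.

**Theorem 2.** *Let $X^\star$ be as in Theorem 1, and let $\Omega$ be a uniformly random set of*
$$
m\ge10^6\mu r^2\kappa^2\,n\log n
$$
*positions. With probability at least $1-5n^{-4}$, for every $0<\eta\le1/20$, the iterates of Algorithm 1 with $t=\eta/\sigma_1$ satisfy*
$$
d(Z^k,Z^\star)\le\frac14\Big(1-\frac{2\eta}{5\kappa}\Big)^{k/2}\sqrt{\sigma_r}\qquad\text{for all }k\ge1 .
$$

*Remarks.*

(i) Since $\mu,r,\kappa\ge1$, Theorem 1 follows with $(c_0,c_1,c_2,c_3)=(10^6,5,4,1/20)$. Since $2/5>99/256$, the iterates also obey the explicit error bound displayed in [26, Theorem 2].

(ii) With $\eta=1/20$, the error falls below $\varepsilon\sqrt{\sigma_r}$ in $O(\kappa\log(1/\varepsilon))$ iterations. The corresponding count in [26] is $O(\mu^2r^2\kappa^2\log(1/\varepsilon))$.

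(iii) The computable step size $t=\eta/\|Z^0\|^2$ is covered too. By Lemma 2 below it equals $\eta'/\sigma_1$ for some $\eta'\in[\eta/3,\eta]$, and one event serves all step sizes.

### 3.1 Proof Sketch

We assume the hypotheses of Theorem 2 from now on. The condition on $m$ can be written as
$$
\frac{\rho\log n}{p}\le10^{-6}\,\frac{\sigma_r}{r\kappa}. \tag{2}
$$

We treat the data term and the regularizer as a single residual. Define the symmetric bilinear map
$$
\mathcal B(H,G)=\Big(p^{-1/2}\,\mathcal P_\Omega\big(H_UG_V^\top+G_UH_V^\top\big),\ \ \tfrac12\big(H^\top DG+G^\top DH\big)\Big).
$$
Its values are pairs of matrices, with the Euclidean norm $\|(M,N)\|_F^2=\|M\|_F^2+\|N\|_F^2$. The residual is
$$
\mathcal R(Z)=\tfrac12\mathcal B(Z,Z)-\tfrac12\mathcal B(Z^\star,Z^\star)=\Big(p^{-1/2}\,\mathcal P_\Omega(Z_UZ_V^\top-X^\star),\ \ \tfrac12Z^\top DZ\Big).
$$
Thus $f=\frac12\|\mathcal R\|_F^2$, and bilinearity gives
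$$
\mathcal R(Z^\star+H)=\mathcal B(Z^\star,H)+\tfrac12\mathcal B(H,H),\qquad
\langle\nabla f(Z),G\rangle=\langle\mathcal R(Z),\mathcal B(Z,G)\rangle. \tag{3}
$$
Let $\mathcal B_{\rm full}$ and $\mathcal R_{\rm full}$ be the same maps with $p^{-1/2}\mathcal P_\Omega$ replaced by the identity.

Randomness enters only through the first lemma, which is proved in Appendix A.

**Lemma 1.** *With probability at least $1-5n^{-4}$, the following all hold.*

*(a) $\|p^{-1}\mathcal P_\Omega(X^\star)-X^\star\|\le\sigma_r/(40\sqrt r)$.*

*(b) For all $H$, $\ \big|\,\|\mathcal B(Z^\star,H)\|_F^2-\|\mathcal B_{\rm full}(Z^\star,H)\|_F^2\,\big|\le\frac1{40}\sigma_r\|H\|_F^2$.*

*(c) For all $b>0$, $x\in[0,b]^{n_1}$ and $y\in[0,b]^{n_2}$,*
$$
\sum_{(i,j)\in\Omega}x_iy_j\le1.45\,p\,\|x\|_1\|y\|_1+6b\,(\|x\|_1+\|y\|_1)\log n .
$$

The next three lemmas are deterministic statements about any $\Omega$ with these properties. First, the algorithm starts close to the solution (Appendix B).

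**Lemma 2.** *We have $\sigma_1\le\|Z^0\|^2\le3\sigma_1$. The set $\mathcal C$ contains $Z^\star$, and $\|Z\|_{2,\infty}\le3\sqrt\rho$ for all $Z\in\mathcal C$. Moreover, $d(Z^1,Z^\star)\le\frac15\sqrt{\sigma_r}$.*

Call $Z$ *aligned* if $Z^\top Z^\star$ is symmetric and positive semidefinite. In that case $d(Z,Z^\star)=\|Z-Z^\star\|_F$, because $\operatorname{tr}(PQ)\le\operatorname{tr}P$ for $P\succeq0$ and orthogonal $Q$. By the polar decomposition, every $Z$ becomes aligned after a suitable orthogonal change $Z\mapsto ZQ$. Such a change preserves $d$, $f$, $\|\mathcal R_{\rm full}\|_F$ and $\mathcal C$, and so it commutes with the projected gradient step.

The following bounds compare the linear and quadratic parts of the residual (Appendix C).

**Lemma 3.**

*(a) If $Z^\star+H$ is aligned, then $\|\mathcal B(Z^\star,H)\|_F\ge0.95\sqrt{\sigma_r}\,\|H\|_F$.*

*(b) For all $W$, $\ \|\mathcal B(Z^\star,W)\|_F\le2.5\sqrt{\sigma_1}\,\|W\|_F$.*

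*(c) If $\|H\|_F\le\frac14\sqrt{\sigma_r}$ and $\|H\|_{2,\infty},\|G\|_{2,\infty}\le10\sqrt\rho$, then*
$$
\|\mathcal B(H,G)\|_F\le\tfrac12\sqrt{\sigma_r}\,\max(\|H\|_F,\|G\|_F).
$$

Part (c) does not require $\|G\|_F$ to be small. We may therefore build $G$ from the next iterate before we know that this iterate is close to $Z^\star$. This gives the contraction (Appendix D).

**Lemma 4.** *Let $Z\in\mathcal C$ satisfy $d(Z,Z^\star)\le\frac14\sqrt{\sigma_r}$, and let $Z^+=\mathcal P_{\mathcal C}\big(Z-\frac{\eta}{\sigma_1}\nabla f(Z)\big)$ with $0<\eta\le1/20$. Then*
$$
d(Z^+,Z^\star)^2\le\Big(1-\frac{2\eta}{5\kappa}\Big)\,d(Z,Z^\star)^2 .
$$

Theorem 2 follows from Lemmas 2 and 4 by induction.

## 4 Related Work

Candès and Recht [5] established exact completion by nuclear norm minimization. Gross [14] and Recht [19] shortened that analysis with matrix Bernstein inequalities. Our proof of Lemma 1(b) is their tangent space argument, written in the coordinates of the factor. Lemma 1(a) is likewise standard; see Chen [9].

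Keshavan, Montanari and Oh [16] gave an early guarantee for a nonconvex method. To control the quadratic part of the error they used a random graph inequality based on Feige and Ofek [11]. Sun and Luo [20], Chen and Wainwright [10], and Zheng and Lafferty [26] rely on the same inequality. Chen and Li [7] later obtained a cleaner deterministic bound in terms of the spectral norm of the centered sampling matrix, related to that of Bhojanapalli and Jain [1].

For square matrices, both routes leave an error term of order $\sqrt{n/p}\,\rho\|H\|_F^2$. This is the source of the requirement $p\gtrsim\mu^2r^2\kappa^2/n$. Both routes also need a sharp spectral estimate to reach Theorem 1, since matrix Bernstein would add a factor $\log n$ to that requirement. Lemma 1(c) leaves the error term $(\rho\log n/p)\|H\|_F^2$ instead. Its edge count is a crude form of the discrepancy property, which is one ingredient of the spectral proofs in [11, 16]. The passage from sets to bounded weights is familiar from the theory of the cut norm [12]. Our point is that nothing further is needed.

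The plan of a spectral start followed by local contraction comes from [4, 10, 16, 23, 26]. The usual contraction argument goes through the regularity condition of Candès, Li and Soltanolkotabi [4], which involves $\|\nabla f\|_F$. Yi et al. [25] analyze a close variant of Algorithm 1, with a step size of order $1/(\mu r\sigma_1)$ and $O(\mu^2r^2\kappa^4n\log n)$ samples. The recent analysis of inductive completion by Yang and Ma [24] also uses a regularity condition, and its step size depends on $\mu$, $r$, $\kappa$ and the aspect ratio. The proof in [26] treats the aspect ratio as a constant.

The projection inequality that we use instead is classical [18], and Chen and Wainwright [10] already express smoothness through inner products with feasible directions. Charisopoulos et al. [6] study other algorithms through the growth and linearization error of a quadratic residual, a viewpoint close to Lemma 3. Lemma 5 below is a version of the factorization inequalities of Tu et al. [23] and Ge, Jin and Zheng [13], arranged to serve both the initialization and the curvature bound.

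Other work changes the algorithm. Leave-one-out arguments remove the projection, at the price of auxiliary iterate sequences and more samples [8, 17]. Preconditioning removes $\kappa$ from the iteration count [21]. In 2026, Cai, Lu and You [3] obtained nearly optimal sample complexity for Riemannian methods with a multiscale initialization, and Hariri [15] obtained the optimal order $\mu rn\log n$ with a continuation method. Their dependence on $r$ and $\kappa$ is better than ours, but they do not analyze Algorithm 1.

## 5 Conclusion

The convergence theorem for projected gradient descent follows from two applications of the matrix Bernstein inequality, one edge count, and a few lines of algebra on a quadratic residual. The argument gives a sample size linear in $\mu$ and a step size that is a universal multiple of $1/\sigma_1$. The second factor of $r$ in the sample size is needed only when the initial error is converted from the operator norm to the Frobenius norm.

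## A Technical Lemmas

### A.1 Proof of Lemma 1

We use the matrix Bernstein inequality in the following form.

**Matrix Bernstein inequality** (Tropp [22, Theorem 1.6]). *Let $Y_1,\dots,Y_N$ be independent, mean zero, $d_1\times d_2$ random matrices with $\|Y_l\|\le L$. Suppose that $\|\sum_l\mathbb EY_lY_l^\top\|\le v$ and $\|\sum_l\mathbb EY_l^\top Y_l\|\le v$. Then, for $\tau>0$,*
$$
\mathbb P\Big(\Big\|\sum_lY_l\Big\|\ge\tau\Big)\le(d_1+d_2)\exp\Big(-\frac{\tau^2}{2v+2L\tau/3}\Big).
$$

Suppose first that each position belongs to $\Omega$ independently with probability $p$.

*Parts (a) and (b).* Let $\xi_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1$. These variables are centered, with $|\xi_{ij}|\le1/p$ and $\mathbb E\xi_{ij}^2\le1/p$. Consider two families of fixed matrices.

- Let $A_{ij}=X^\star_{ij}e_ie_j^\top$. By (1), $|X^\star_{ij}|\le\rho$, and every row and column of $X^\star$ has squared norm at most $\rho\sigma_1$.
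- Let $A_{ij}=a_{ij}a_{ij}^\top$, where $a_{ij}\in\mathbb R^{(n_1+n_2)r}$ represents the linear form $H\mapsto(Z_U^\star H_V^\top+H_UZ_V^{\star\top})_{ij}$. By (1), $\|a_{ij}\|^2\le2\rho$ and
$$
\sum_{i,j}\langle a_{ij},H\rangle^2=\|Z_U^\star H_V^\top+H_UZ_V^{\star\top}\|_F^2\le2\sigma_1\|H\|_F^2 . \tag{4}
$$

In both cases $\|A_{ij}\|\le2\rho$, and the sums $\sum A_{ij}A_{ij}^\top$ and $\sum A_{ij}^\top A_{ij}$ have norm at most $4\rho\sigma_1$. Take $L=2\rho/p$, $v=4\rho\sigma_1/p$ and $\tau=\sigma_r/(40\sqrt r)\le\sigma_1$. By (2),
$$
\mathbb P\Big(\Big\|\sum_{i,j}\xi_{ij}A_{ij}\Big\|\ge\tau\Big)\le4n^2\exp\Big(-\frac{p\tau^2}{10\rho\sigma_1}\Big)\le4n^{2}\,n^{-62}\le n^{-6}.
$$
For the first family, $\sum\xi_{ij}A_{ij}=p^{-1}\mathcal P_\Omega(X^\star)-X^\star$, which gives (a). For the second, the quadratic form of $\sum\xi_{ij}A_{ij}$ is the difference in (b).

*Part (c).* By scaling we may take $b=1$. The difference of the two sides is affine in each coordinate of $(x,y)$, so its maximum over the cube is attained at a vertex. It therefore suffices to treat the indicator vectors of sets $S\subseteq[n_1]$ and $T\subseteq[n_2]$. We may assume that both sets are nonempty.

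The count $N_{S,T}=|\Omega\cap(S\times T)|$ satisfies $\mathbb E\,2^{N_{S,T}}=(1+p)^{|S||T|}\le e^{p|S||T|}$. By Markov's inequality,
$$
N_{S,T}\log2\le p|S||T|+4(|S|+|T|)\log n
$$
fails with probability at most $n^{-4(|S|+|T|)}$. Each side of the graph has at most $n^s$ subsets of size $s$, so the total failure probability is at most $(\sum_{s\ge1}n^{-3s})^2\le2n^{-6}$. Since $1/\log2<1.45$, this gives (c).

*Uniform sampling.* So far (a)–(c) fail with probability at most $4n^{-6}$. Conditioning on $|\Omega|=m$ yields the uniform model. The integer $m=pn_1n_2$ is a mode of the binomial variable $|\Omega|$, so $\mathbb P(|\Omega|=m)\ge1/(n^2+1)$. The conditional failure probability is thus at most $4n^{-6}(n^2+1)\le5n^{-4}$. ∎

### A.2 Growth of the Fully Observed Residual

**Lemma 5.** *If $Z=Z^\star+H$ is aligned, then*
$$
\|\mathcal R_{\rm full}(Z)\|_F^2\ge\tfrac14\sigma_r\|H\|_F^2\qquad\text{and}\qquad\|\mathcal B_{\rm full}(Z^\star,H)\|_F^2\ge\sigma_r\|H\|_F^2 .
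$$

*Proof.* Let $\Delta=ZZ^\top-Z^\star Z^{\star\top}$. Conjugation by $D$ changes the sign of the off-diagonal blocks, and $Z^{\star\top}DZ^\star=0$. Hence
$$
\|\Delta\|_F^2-4\|Z_UZ_V^\top-X^\star\|_F^2=\langle\Delta,D\Delta D\rangle=\|Z^\top DZ\|_F^2-2\|Z^\top DZ^\star\|_F^2,
$$
and so $\|\Delta\|_F^2\le4\|\mathcal R_{\rm full}(Z)\|_F^2$.

Now put $G=Z+Z^\star$. Then $2\Delta=HG^\top+GH^\top$, and $H^\top G=Z^\top Z-Z^{\star\top}Z^\star$ is symmetric. Therefore $2\|\Delta\|_F^2=\|HG^\top\|_F^2+\|H^\top G\|_F^2$, and
$$
\|\mathcal R_{\rm full}(Z^\star+H)\|_F^2\ge\tfrac18\|H(2Z^\star+H)^\top\|_F^2 . \tag{5}
$$
Alignment gives $G^\top G\succeq Z^{\star\top}Z^\star\succeq2\sigma_rI$, which proves the first claim.

For $0<s\le1$ the matrix $Z^\star+sH$ is also aligned. Apply (5) to $sH$, divide by $s^2$, and let $s\to0$. This gives $\|\mathcal B_{\rm full}(Z^\star,H)\|_F^2\ge\frac12\|HZ^{\star\top}\|_F^2\ge\sigma_r\|H\|_F^2$. ∎

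## B Initialization

### B.1 Proof of Lemma 2

The matrix $X^0$ is a best rank-$r$ approximation of $p^{-1}\mathcal P_\Omega(X^\star)$ in operator norm, and $X^\star$ has rank $r$. Lemma 1(a) therefore gives $\|X^0-X^\star\|\le\sigma_r/(20\sqrt r)$. In particular, $\|Z^0\|^2=2\|X^0\|\in[\sigma_1,3\sigma_1]$. The row bound defining $\mathcal C$ thus lies between $\sqrt{2\rho}$ and $\sqrt{6\rho}<3\sqrt\rho$. By (1), $\mathcal C$ contains $Z^\star Q$ for every orthogonal $Q$.

Since $Z^{0\top}DZ^0=0$ and $X^0-X^\star$ has rank at most $2r$,
$$
\|\mathcal R_{\rm full}(Z^0)\|_F=\|X^0-X^\star\|_F\le\sqrt{2r}\cdot\frac{\sigma_r}{20\sqrt r}\le\frac{\sigma_r}{10}.
$$
After aligning $Z^0$, Lemma 5 gives $d(Z^0,Z^\star)\le\frac15\sqrt{\sigma_r}$. Projection onto $\mathcal C$ does not increase the distance to any point of $\mathcal C$, so the same bound holds for $Z^1$. ∎

## C Regularity of the Residual

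### C.1 Proof of Lemma 3

(a) Combine Lemma 5 with Lemma 1(b), and note that $39/40>0.95^2$.

(b) The second component of $\mathcal B(Z^\star,W)$ has squared norm at most $\|Z^\star\|^2\|W\|_F^2=2\sigma_1\|W\|_F^2$. By (4) and Lemma 1(b), $\|\mathcal B(Z^\star,W)\|_F^2\le(2+2+\frac1{40})\sigma_1\|W\|_F^2$.

(c) Let $x,y,x',y'$ be the vectors of squared row norms of $H_U,G_V,G_U,H_V$, respectively. By Cauchy–Schwarz,
$$
(H_UG_V^\top+G_UH_V^\top)_{ij}^2\le2x_iy_j+2x'_iy'_j .
$$
Apply Lemma 1(c) to both products with $b=100\rho$, and use $\|x\|_1\|y\|_1+\|x'\|_1\|y'\|_1\le\|H\|_F^2\|G\|_F^2$. The second component of $\mathcal B(H,G)$ has norm at most $\|H\|_F\|G\|_F$. Hence, by (2) and $\|H\|_F^2\le\sigma_r/16$,
$$
\begin{aligned}
\|\mathcal B(H,G)\|_F^2&\le(2.9+1)\|H\|_F^2\|G\|_F^2+\frac{1200\,\rho\log n}{p}\big(\|H\|_F^2+\|G\|_F^2\big)\\
&\le\Big(\frac{3.9}{16}+0.0024\Big)\sigma_r\max(\|H\|_F,\|G\|_F)^2 .
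\end{aligned}
$$
The constant in parentheses is less than $1/4$. ∎

## D Linear Convergence

### D.1 Proof of Lemma 4

We may assume that $Z$ is aligned. Put
$$
t=\eta/\sigma_1,\qquad H=Z-Z^\star,\qquad W=Z^+-Z,\qquad h=\sqrt{\sigma_r}\,\|H\|_F,\qquad\phi=\|\mathcal R(Z)\|_F .
$$
By (1) and Lemma 2, the rows of $H$ and of $H+2W=2Z^+-Z-Z^\star$ have norm at most $10\sqrt\rho$. Lemma 3(c) therefore applies with $G=H$ and with $G=H+2W$.

First, (3) and Lemma 3(a),(c) give
$$
\phi\ge0.95h-0.25h=0.7h. \tag{6}
$$
Next, bilinearity gives the identity
$$
\mathcal B(Z,H+W)=\mathcal R(Z)+\tfrac12\mathcal B(H,H+2W)+\mathcal B(Z^\star,W).
$$
By Lemma 3(b),(c), the norms of the last two terms add up to at most
$$
\tfrac14\sqrt{\sigma_r}\,(\|H\|_F+2\|W\|_F)+2.5\sqrt{\sigma_1}\,\|W\|_F\le\tfrac14h+3\sqrt{\sigma_1}\,\|W\|_F .
$$
Taking the inner product of the identity with $\mathcal R(Z)$ and using (3), we obtain
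$$
\langle\nabla f(Z),H+W\rangle\ge\phi\big(\phi-\tfrac14h-3\sqrt{\sigma_1}\,\|W\|_F\big). \tag{7}
$$

Since $Z^\star\in\mathcal C$ and $Z^+-Z^\star=H+W$, the optimality condition for the projection gives $\langle W+t\nabla f(Z),H+W\rangle\le0$. Together with (7), this yields
$$
\begin{aligned}
\|H+W\|_F^2&=\|H\|_F^2-\|W\|_F^2+2\langle W,H+W\rangle\\
&\le\|H\|_F^2-t\phi\big(2\phi-\tfrac12h\big)+\big(6t\sqrt{\sigma_1}\,\phi\,\|W\|_F-\|W\|_F^2\big)\\
&\le\|H\|_F^2-t\phi\big((2-9\eta)\phi-\tfrac12h\big).
\end{aligned}
$$
The last step uses $6aw-w^2\le9a^2$ with $a=t\sqrt{\sigma_1}\,\phi$. By (6) and $\eta\le1/20$, the subtracted term is at least
$$
0.7\,(1.55\cdot0.7-0.5)\,th^2\ge\tfrac25\,th^2=\frac{2\eta}{5\kappa}\|H\|_F^2 .
$$
The lemma follows because $d(Z^+,Z^\star)\le\|H+W\|_F$ and $d(Z,Z^\star)=\|H\|_F$. ∎

### D.2 Proof of Theorem 2

Work on the event of Lemma 1, and let $q=1-2\eta/(5\kappa)\in[0.98,1)$. Every iterate $Z^k$ with $k\ge1$ lies in $\mathcal C$. By Lemma 2 and induction with Lemma 4,
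$$
d(Z^k,Z^\star)\le\tfrac15\,q^{(k-1)/2}\sqrt{\sigma_r}\le\tfrac14\,q^{k/2}\sqrt{\sigma_r}\qquad\text{for all }k\ge1. \qquad∎
$$

## References

[1] S. Bhojanapalli and P. Jain. Universal matrix completion. *ICML*, 2014.

[2] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[3] J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[4] E. J. Candès, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inform. Theory* 61, 2015.

[5] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[6] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding and D. Drusvyatskiy. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. arXiv:1904.10020, 2019.

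[7] J. Chen and X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. arXiv:1711.01742, 2017.

[8] J. Chen, D. Liu and X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. arXiv:1901.06116, 2019.

[9] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory* 61, 2015.

[10] Y. Chen and M. J. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025, 2015.

[11] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27, 2005.

[12] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[13] R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708, 2017.

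[14] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

[15] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

[16] R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. arXiv:0901.3150, 2009.

[17] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] B. Recht. A simpler approach to matrix completion. *J. Mach. Learn. Res.* 12, 2011.

[20] R. Sun and Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. arXiv:1411.8003, 2014.

[21] T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *J. Mach. Learn. Res.* 22, 2021.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

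[23] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[24] Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.

[25] X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. arXiv:1605.07784, 2016.

[26] Q. Zheng and J. Lafferty. Convergence analysis for rectangular matrix completion using Burer-Monteiro factorization and gradient descent. arXiv:1605.07051, 2016.
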